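# Score Estimation via Density Estimation: Sharp Bounds in Every Dimension

Claude

*Autonomous unpublished manuscript*

*If we know the distribution of a noisy observation accurately, we should be able to denoise it almost as well as the Bayes rule does. We determine the worst-case loss in this step, up to universal constants, for Gaussian noise in $\mathbb R^d$ and arbitrary priors. Write $L=\log(1/\varepsilon)$. A density estimate with Hellinger error $\varepsilon$ yields excess risk of order $\varepsilon^2(d+L)\log^2(e+L^3/d)$. A clipped plug-in rule attains this order, and no rule improves on it. The standard inequality in empirical Bayes and score estimation gives $\varepsilon^2dL^3$, plus a term that depends on the tails of the prior. We also find the sharp comparison between the Jensen–Fisher divergence and the Hellinger distance of two Gaussian mixtures, which changes form at $d\approx L^3$.*

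## 1 Introduction

Many learning methods rely on a denoiser fitted to data. In the basic model we observe $Y=\theta+\xi$, where $\theta$ has an unknown prior $G$ on $\mathbb R^d$ and $\xi\sim N(0,I_d)$ is independent of $\theta$. The density of $Y$ is the mixture $p=G*\varphi$, where $\varphi$ is the standard normal density. By Tweedie's formula, the Bayes denoiser is $Y+\nabla\log p(Y)$ (Robbins, 1956; Efron, 2011). The excess squared-error risk of another rule $Y+s(Y)$, also called its *regret*, is
$$\operatorname{Reg}_p(s)=\int |s-\nabla\log p|^2\,p .$$
This is also the score-matching error used to analyze diffusion models.

A common strategy is to estimate $p$ by a mixture $q$ and then use a regularized version of $\nabla\log q$. The first step is well understood in the Hellinger distance, $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The second step differentiates the estimate and divides by it, and both operations can amplify the error. How large can the amplification be?

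**From densities to denoisers.** Let $\mathcal M_d$ be the set of all mixtures $G*\varphi$, with no restriction on $G$. The best regret that a Hellinger guarantee can certify is
$$\omega_d(\varepsilon)=\sup_{q\in\mathcal M_d}\ \inf_s\ \sup_{p\in\mathcal M_d:\ H(p,q)\le\varepsilon}\operatorname{Reg}_p(s).$$
We can also ask how well one denoiser can serve two given mixtures. This is measured by
$$J(p,q)=\min_s\big\{\operatorname{Reg}_p(s)+\operatorname{Reg}_q(s)\big\}=\int\frac{pq}{p+q}\,|\nabla\log p-\nabla\log q|^2,$$
which is twice the Jensen–Fisher divergence of Sánchez-Moreno et al. (2012). When $p/q$ is bounded above and below, $J$ is equivalent to the usual Fisher divergence. Let $J_d(\varepsilon)$ be the supremum of $J(p,q)$ over $p,q\in\mathcal M_d$ with $H(p,q)\le\varepsilon$.

**Overview of results.** Throughout, $d\ge1$ and $0<\varepsilon\le1/e$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are universal. Put
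$$L=\log\frac1\varepsilon,\qquad K=\sqrt{\frac{L^3}{d+L}},\qquad F(d,L)=(d+L)\cdot\begin{cases}K,&K\le1,\\ \log^2(eK),&K\ge1.\end{cases}$$
The function $F$ increases with $L$, and multiplying $L$ by a constant changes $F$ by at most a constant factor. We prove that
$$J_d(\varepsilon)\asymp\varepsilon^2F(d,L),\qquad \omega_d(\varepsilon)\asymp\varepsilon^2(d+L)\log^2(e+K).\tag{1}$$
There are three regimes.

| Regime | $J_d(\varepsilon)/\varepsilon^2$ | $\omega_d(\varepsilon)/\varepsilon^2$ |
|---|---|---|
| $d\le L$ | $L\log^2(eL)$ | $L\log^2(eL)$ |
| $L\le d\le L^3$ | $d\log^2(eL^3/d)$ | $d\log^2(eL^3/d)$ |
| $d\ge L^3$ | $\sqrt d\,L^{3/2}$ | $d$ |

Thus, up to a factor $\log^2(eL)$, the costs of dimension and accuracy in the regret add instead of multiplying. That iterated logarithm is necessary, even on the real line. The order of $\omega_d$ is attained by clipping $\nabla\log q$ at norm $4\sqrt{d+L}$.

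**Related work.** Jiang and Zhang (2009) proved the basic regret–Hellinger inequality for $d=1$, and Saha and Guntuboyina (2020) extended it to all $d$. For a small floor $\delta>0$, it reads
$$\int\Big|\frac{\nabla p}{p\vee\delta}-\frac{\nabla q}{q\vee\delta}\Big|^2p\ \lesssim\ d\,\max\Big\{\log^3\frac{(2\pi)^{-d/2}}{\delta},\ |\log H|\Big\}\,H^2,\qquad H=H(p,q).\tag{2}$$
In applications the floor is polynomially small in $\varepsilon$, so the right side is of order at least $\varepsilon^2dL^3$. The bias caused by the floor is then controlled by tail assumptions. Wibisono et al. (2024) use this approach for score estimation and diffusion models.

The closest work is that of Chen and Wu (2026), who treat the one-dimensional problem through weighted Bernstein inequalities. For compactly supported priors they obtain the sharp order $\varepsilon^2L/\log L$ without regularization. They also treat priors with exponential tails, and show that heavy tails require regularization. To our knowledge, the sharp order for unrestricted priors was not known in any dimension.

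A parallel literature compares divergences that involve no derivatives. Jia et al. (2023) showed that the Kullback–Leibler divergence and $H^2$ are equivalent for compactly supported priors, and Lee and Ma (2026) made this comparison dimension-free.

Our proofs use several classical ideas. Controlling functions of the Laplacian by the finite speed of waves goes back to Cheeger et al. (1982). The factor $\log(eK)$ has the same origin as the logarithm in the Markov–Bernstein inequality for the weight $e^{-|x|}$ (Nevai and Totik, 1986). Our lower bound uses random constellations of the kind studied in coding theory (Poltyrev, 1994; Ingber et al., 2013).

## 2 Comparing Scores

We first give an example in which the regret exceeds $H^2$ by a logarithmic factor. We then bound the Laplacian of $p-q$, using the heat equation (Section 2.2) and the wave equation (Section 2.3). Sections 2.4 and 2.5 deduce the upper bounds in (1).

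### 2.1 Motivating Example: An Oscillating Prior

For $p,q\in\mathcal M_d$, write
$$m=\frac{p+q}2=\pi*\varphi,\qquad u=\frac{p-q}2=\eta*\varphi,\qquad g=\frac um.$$
Here $\pi$ is a probability measure and $\eta$ is a signed measure with $|\eta|\le\pi$. Since $2m\le(\sqrt p+\sqrt q)^2\le4m$ and $p/q=(1+g)/(1-g)$, we have
$$\int g^2m\le H^2(p,q)\le2\int g^2m,\qquad J(p,q)=2\int\frac{|\nabla g|^2}{1-g^2}\,m.\tag{3}$$
So the ratio $J/H^2$ measures how fast $g$ can vary.

Take $d=1$ and the priors $(1\pm\sin 2v\theta)\varphi(\theta)\,d\theta$, with $v\ge1$. Then $m$ is the $N(0,2)$ density and $g(y)=e^{-v^2}\sin vy$. Hence $H\asymp e^{-v^2}$ and $J\asymp H^2\log(1/H)$.

In this example the score of $m$ varies slowly. For a general prior it can change abruptly, and this is what produces the larger factors in (1).

### 2.2 Adding Noise

In Sections 2.2–2.4, fix $p,q\in\mathcal M_d$ with $H(p,q)\le\varepsilon$, so that $\int u^2/m\le\varepsilon^2$. Put
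$$\Lambda=\sqrt{L(d+L)},\qquad \rho=4\sqrt{d+L}.$$
Note that $L\Lambda=(d+L)K$, that $K\le L$, and that $\Lambda\le F(d,L)$. Fix a measurable test function $h$ with
$$|h|\le1,\qquad\int h^2m\le\varepsilon^2,\tag{4}$$
and define $c_k=\int h\,\Delta^ku$. Our aim is to bound $c_1$. We use the following form of the two-constants theorem twice.

**Lemma 1.** *Let $f$ be holomorphic near the closed unit disc, and let $a,b\ge0$. Suppose that $|f|\le e^a$ on the disc and that $|f(x)|\le e^{b|x|}$ for $x\in[-1,1]$. Then*
$$\log|f(z)|\le2a|z|+b|z|\log(e/|z|),\qquad 0<|z|\le1.$$

*Proof.* By symmetry, consider $z=x+iy$ in the upper half-disc. The functions
$$V(z)=\frac2\pi\arg\frac{1+z}{1-z},\qquad U(z)=\frac2\pi\Big[y\log\frac1{|z|}+x\Big(\frac\pi2-\arg z\Big)\Big]$$
are bounded, nonnegative and harmonic there. On the diameter, $V=0$ and $U=|x|$. On the arc, $V=1$. The maximum principle gives $\log|f|\le aV+bU$. Finally, $V\le\frac4\pi\arcsin|z|\le2|z|$ and $U\le|z|\log(e/|z|)$. ∎

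Write $\varphi_v$ for the $N(0,vI_d)$ density, and set $m_t=\pi*\varphi_{1+t}$ and $u_t=\eta*\varphi_{1+t}$. We can raise the noise variance from $1$ to $1+t$ without knowing the prior. Up to scale, this is the Brownian case of the thinning operation of Wager et al. (2016). Because the same kernel acts on both mixtures, it cannot increase their divergence. Explicitly, Cauchy–Schwarz gives $u_t^2\le m_t\cdot\big((u^2/m)*\varphi_t\big)$, so
$$\int u_t^2/m_t\le\varepsilon^2,\qquad t\ge0.\tag{5}$$

**Lemma 2.** *Under (4),*
$$|c_k|\le\varepsilon^2\Big(\frac{CL\Lambda}k\Big)^k\quad(1\le k\le L),\qquad |c_k|\le\varepsilon^2\Big(\frac{Ck\Lambda}L\Big)^k\quad(k>L).$$

*Proof.* The function $A(t)=\int hu_t$ is holomorphic for $\operatorname{Re}t>-1$, and the heat equation gives $A^{(k)}(0)=2^{-k}c_k$. Let $R=L/(2\Lambda)\le1/2$. For complex $|t|\le R$,
$$\|u_t\|_1\le\|\varphi_{1+t}\|_1=\Big(\frac{|1+t|}{\operatorname{Re}(1+t)}\Big)^{d/2}\le e^{d|t|^2}\le e^{L/4}.$$
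Cauchy's estimate therefore gives
$$\|\Delta^ku\|_1\le k!\,(2/R)^ke^{L/4}\qquad\text{for all }k.\tag{6}$$
For $k>L$ we have $e^{L/4}\le\varepsilon^2e^{3k}$, which proves the second claim.

Now let $t\in[0,R]$. We use the inequality $\mathbb P(\chi_d^2>d+2\sqrt{dx}+2x)\le e^{-x}$ of Laurent and Massart (2000), with $x=2L$. It shows that $\varphi_{1+t}$ has mass at most $\varepsilon^2$ outside the ball $|y|^2\le(1+t)(d+7\Lambda)$. Inside this ball,
$$\frac{\varphi_{1+t}(y)}{\varphi(y)}=(1+t)^{-d/2}\exp\Big(\frac{t|y|^2}{2(1+t)}\Big)\le\exp\Big(\frac{dt^2}4+\frac{7\Lambda t}2\Big)\le e^{4\Lambda t}.$$
By (4), it follows that $\int h^2m_t\le2\varepsilon^2e^{4\Lambda t}$. Cauchy–Schwarz and (5) then give
$$|A(t)|\le2\varepsilon^2e^{Lt/R},\qquad 0\le t\le R.$$

The function $f(z)=A(Rz^2)e^{-Lz^2}/(2\varepsilon^2)$ is thus bounded by $1$ on $[-1,1]$ and by $e^{4L}$ on the unit disc. Lemma 1 with $b=0$ yields
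$$|A(t)|\le2\varepsilon^2\exp\big(9L\sqrt{|t|/R}\big),\qquad|t|\le R.$$
For $1\le k\le L$, apply Cauchy's estimate on the circle $|t|=Rk^2/L^2$:
$$|c_k|\le2\varepsilon^2\,k!\,\Big(\frac{2e^9L^2}{Rk^2}\Big)^k.$$
Since $L^2/R=2L\Lambda$, this proves the first claim. ∎

### 2.3 Waves Improve the Bound

Lemma 2 gives $|c_1|\lesssim\varepsilon^2(d+L)K$, which suffices when $K\le1$. For large $K$ it loses too much, because (5) controls only one side of $t=0$. The wave equation can be run in both directions. Lemma 2 supplies the growth estimate that we need to exploit this.

**Lemma 3.** *Under (4), $|c_1|\lesssim\varepsilon^2F(d,L)$.*

*Proof.* We may assume $K\ge1$. For real $s$, let $W_s$ be the Fourier multiplier with symbol $\zeta\mapsto\cos(s|\zeta|)$. It is a contraction on $L^2(\mathbb R^d)$. It also has finite propagation speed: $W_sf$ is supported within distance $|s|$ of the support of $f$.

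By (6), the series $\sum_ks^{2k}\Delta^ku/(2k)!$ converges in $L^1$ for every complex $s$. For real $s$, taking Fourier transforms identifies its sum as $W_su$. Hence
$$B(s)=\sum_{k\ge0}\frac{c_ks^{2k}}{(2k)!}$$
is entire, satisfies $B''(0)=c_1$, and equals $\int h\,W_su$ on the real line.

*Complex arguments.* If $|s|\le K/\rho$, then $|s|^2L\Lambda\le K^3$ and $|s|^2\Lambda/L\le K^3/L^2\le K$. Lemma 2 and $|c_0|\le\varepsilon^2$ give
$$|B(s)|\le\varepsilon^2\Big[1+\sum_{k\ge1}\Big(\frac{CK}k\Big)^{3k}+\sum_{k\ge1}\Big(\frac{CK}k\Big)^k\Big]\le\varepsilon^2e^{CK}.\tag{7}$$

*Real arguments.* Define $\tilde\varphi(y)=\varphi(y)$ for $|y|\le\rho$, and $\tilde\varphi(y)=(2\pi)^{-d/2}e^{-\rho|y|+\rho^2/2}$ otherwise. Then $\tilde\varphi\ge\varphi$, and $\log\tilde\varphi$ is $\rho$-Lipschitz. For $|y|>\rho$,
$$\rho|y|-\rho^2/2\ge\rho^2/4+\rho|y|/4\ge4L+\|y\|_1.$$
Therefore $\int(\tilde\varphi-\varphi)\le(2\pi)^{-d/2}2^de^{-4L}\le\varepsilon^2$. The weight $\tilde m=\pi*\tilde\varphi$ consequently satisfies
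$$\int u^2/\tilde m\le\varepsilon^2,\qquad\int h^2\tilde m\le2\varepsilon^2,$$
and $\log\tilde m$ is $\rho$-Lipschitz.

Put $\ell=\rho|s|+1$ and $E_j=\{j\ell\le\log\tilde m<(j+1)\ell\}$ for $j\in\mathbb Z$. If $|i-j|\ge2$, then $E_i$ and $E_j$ are at distance greater than $|s|$. Finite propagation speed and contractivity give
$$\int\frac{(W_su)^2}{\tilde m}\le\sum_je^{-j\ell}\int_{E_{j-1}\cup E_j\cup E_{j+1}}u^2\le3e^{2\ell}\int\frac{u^2}{\tilde m}.$$
By Cauchy–Schwarz,
$$|B(s)|\le7\varepsilon^2e^{\rho|s|},\qquad s\in\mathbb R.\tag{8}$$

*Interpolation.* Let $f(z)=B(Kz/\rho)/(7\varepsilon^2)$. By (7) and (8), Lemma 1 applies with $a=CK$ and $b=K$. It shows that $|f|\le C$ on the circle of radius $1/(K\log(eK))$. Thus $|f''(0)|\lesssim K^2\log^2(eK)$, which means that $|c_1|\lesssim\varepsilon^2\rho^2\log^2(eK)$. ∎

### 2.4 Close Densities Have Close Scores

**Theorem 4.** *If $p,q\in\mathcal M_d$ and $H(p,q)\le\varepsilon$, then $J(p,q)\lesssim\varepsilon^2F(d,L)$.*

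*Proof.* For any mixture $p$ and $Y=\theta+\xi\sim p$,
$$\frac{\nabla p}p(Y)=-\mathbb E[\xi\mid Y],\qquad\frac{\Delta p}p(Y)=\mathbb E\big[|\xi|^2-d\mid Y\big].$$
In particular, $\int|\nabla p|^2/p\le d$ and $\int(\Delta p)^2/p\le2d$.

We need a localized version of the second bound. Suppose $0\le w\le1$ and $\int wp\le8\varepsilon^2$. Apply Jensen's and Hölder's inequalities, together with the standard moment bound $\||\xi|^2-d\|_r\lesssim\sqrt{dr}+r$. This gives
$$\int w\,\frac{(\Delta p)^2}p\le(8\varepsilon^2)^{1-1/(2L)}\,\big\||\xi|^2-d\big\|_{4L}^2\lesssim\varepsilon^2\Lambda^2.\tag{9}$$
The same holds with $q$ or $m$ in place of $p$.

The minimizer in the definition of $J$ is $s=\nabla\log m$. Integrating by parts,
$$J=\int\nabla p\cdot\nabla\log\frac pm+\int\nabla q\cdot\nabla\log\frac qm=-\int\big[\Delta p\,\log(1+g)+\Delta q\,\log(1-g)\big].\tag{10}$$
To justify this, note that $p\le2m$ and $p\log^2(p/m)\le Cm$. With the moment bounds above, these show that the field $\log(p/m)\nabla p$ and its divergence are integrable. The same is true for $q$.

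Let $E=\{|g|>1/2\}$. By (3), $m(E)\le4\varepsilon^2$, so $p(E),q(E)\le8\varepsilon^2$. By (9),
$$\int_E|\Delta p\,\log(1+g)|\le\Big(\int_E\frac{(\Delta p)^2}p\Big)^{1/2}\big(Cm(E)\big)^{1/2}\lesssim\varepsilon^2\Lambda,$$
and likewise for $q$.

On $E^c$, the bracket in (10) equals
$$\Delta m\,\log(1-g^2)+\Delta u\,\log\frac{1+g}{1-g}.$$
The first term contributes at most $2\int g^2|\Delta m|$. By Cauchy–Schwarz and (9) with $w=g^2$, this is $O(\varepsilon^2\Lambda)$. The second term contributes $3\int h\,\Delta u$, where
$$h=\tfrac13\,\mathbf 1_{E^c}\log\frac{1+g}{1-g}.$$
Since $|h|\le|g|$, condition (4) holds. Lemma 3 and $\Lambda\le F(d,L)$ complete the proof. ∎

### 2.5 Denoising with a Clipped Score

The divergence $J$ discounts regions where $q$ is much smaller than $p$. Clipping protects us on these regions.

> **Procedure 1. Clipped plug-in denoising.**
> Input: a density estimate $q\in\mathcal M_d$ and an accuracy level $\varepsilon$.
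> 1. Let $\Pi$ be the Euclidean projection onto the centered ball of radius $\rho=4\sqrt{d+\log(1/\varepsilon)}$.
> 2. Set $s_q=\Pi(\nabla\log q)$.
> 3. Denoise a new observation $y$ by $y+s_q(y)$.

**Theorem 5.** *Let $p\in\mathcal M_d$, and let $q$ be a possibly random element of $\mathcal M_d$ with $\mathbb EH^2(p,q)\le\varepsilon^2$. Then*
$$\mathbb E\operatorname{Reg}_p(s_q)\lesssim\varepsilon^2(d+L)\log^2(e+K).$$

*Proof.* Fix a realization of $q$ and write $H=H(p,q)$. Jensen's inequality and Gaussian concentration give
$$\int|\Pi(\nabla\log p)-\nabla\log p|^2p\le\mathbb E(|\xi|-\rho)_+^2\le2e^{-(\rho-\sqrt d)^2/2}\le\varepsilon^2.$$
On $\{|g|\le1/2\}$ we have $p\le4pq/(p+q)$, and $\Pi$ is a contraction. The complement has $p$-mass at most $8H^2$, and two clipped scores differ by at most $2\rho$. Hence
$$\operatorname{Reg}_p(s_q)\le8J(p,q)+64\rho^2H^2+2\varepsilon^2.$$

Put $\varepsilon_1^2=H^2+\varepsilon^2$. If $\varepsilon_1\le1/e$, then Theorem 4 and the monotonicity of $F$ give $J\lesssim\varepsilon_1^2F(d,L)$. Otherwise, taking $s=0$ in the definition of $J$ gives $J\le2d\lesssim\varepsilon_1^2d$. Now take expectations. ∎

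For instance, fix $d$ and a compactly supported prior. The nonparametric maximum likelihood estimator from $n$ samples has $\mathbb EH^2=O((\log n)^{d+1}/n)$ (Saha and Guntuboyina, 2020). By Theorem 5, its clipped score has regret $O((\log n)^{d+2}(\log\log n)^2/n)$ on a new observation. Inequality (2) gives the exponent $d+4$.

## 3 Examples

Two constructions show that these bounds are sharp. In the first, the density estimate misses a small component. In the second, it errs in a thin shell around each of many components.

### 3.1 A Distant Atom

**Proposition 6.** $\omega_d(\varepsilon)\ge\varepsilon^2d/4$.

*Proof.* Let $q=\varphi$ and $p_\theta=(1-\delta)\varphi+\delta\varphi(\cdot-\theta)$, where $\delta=\varepsilon^2/2$. Then $H^2(p_\theta,q)\le\|p_\theta-q\|_1\le\varepsilon^2$ for every $\theta$.

We have $y+\nabla\log p_\theta(y)=(1-w(y))\theta$, where $w=(1-\delta)\varphi/p_\theta$. Moreover, $w^2\le\sqrt w\le(\varphi/(\delta\varphi(\cdot-\theta)))^{1/2}$. With $Y\sim N(\theta,I_d)$, it follows that
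$$\operatorname{Reg}_{p_\theta}(s)\ge\delta\Big[\tfrac12\mathbb E|Y+s(Y)-\theta|^2-\delta^{-1/2}|\theta|^2e^{-|\theta|^2/8}\Big].$$
Average over $\theta\sim N(0,\tau I_d)$. The average risk is at least the Bayes risk $d\tau/(1+\tau)$. The average of the last term tends to zero as $\tau\to\infty$. ∎

### 3.2 Scattered Clusters

Place Gaussian clusters at random in a large ball, on top of a flat background of comparable total mass. Around each cluster there is a sphere on which its density equals that of the background. Across this sphere the score changes abruptly, and we arrange for the change to be of order $\sqrt{d+L}$.

We then perturb each cluster by a signed mixture of $O(L)$ concentric Gaussians, chosen so that $u^2/m$ concentrates near the sphere. When $K\le1$, the large gradient of $g$ comes from the change in the score. When $K$ is large, the perturbation can also oscillate on a scale finer by a factor $\log K$.

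**Theorem 7.** *For every $d\ge1$ and $\varepsilon\le1/e$, there are $p,q\in\mathcal M_d$ such that*
$$\tfrac13\le p/q\le3,\qquad H(p,q)\le\varepsilon,\qquad J(p,q)\gtrsim\varepsilon^2F(d,L).$$

We prove Theorem 7 in the appendix. Our main result follows.

**Corollary 8.** *Both equivalences in (1) hold, uniformly over $d\ge1$ and $0<\varepsilon\le1/e$.*

*Proof.* The first follows from Theorems 4 and 7. Theorem 5 gives the upper bound on $\omega_d$.

For the lower bound, note that if $H(p,q)\le\varepsilon$, then both $p$ and $q$ lie in the Hellinger ball around $q$. Hence $\omega_d(\varepsilon)\ge J_d(\varepsilon)/2$, which settles the case $K\ge1$. If $K\le1$, then $L\le2d$, and Proposition 6 applies. ∎

## 4 Discussion

We have determined how much a Hellinger guarantee says about Gaussian denoising when nothing is assumed about the prior. By scaling, all results hold at noise variance $\sigma^2$, with the score error multiplied by $\sigma^{-2}$ and the excess risk by $\sigma^2$. Since adding noise contracts the Hellinger distance, one density estimate yields score estimates at all higher noise levels.

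Our lower bounds concern the reduction from denoising to density estimation. A particular estimator may have smaller regret than its Hellinger error certifies, and a restricted class of priors may admit a better inequality. The priors in Theorem 7 have large support. We leave open the sharp joint dependence on dimension, accuracy and the radius of the support.

## 5 Appendix: Proof of Theorem 7

We construct a polynomial, use it to perturb one cluster, and then scatter copies of that cluster.

**Lemma 9.** *There is a universal $c_*\in(0,1]$ with the following property. For all integers $n\ge1$ and $r\ge2$, there is a complex polynomial $P(x)=\sum_jP_jx^j$ of degree at most $4nr$, with $P(1)=1$ and $\sum_j|P_j|\le e^{Cnr}$, such that:*

1. *$|P(x)|\le\big(1+c_*nr^2(1-x)\big)^{-1}$ for $0\le x\le1$;*
2. *$1\le|P(x)|\le x^{5nr^2}$ for $x\ge1$;*
3. *$\frac d{dx}\arg P(x)\ge\frac12c_*nr^2\log n$ for $1\le x\le1+1/(nr^2)$.*

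*Proof.* Let $x_j=\cos^2(\pi j/r)$, and consider the Fejér polynomial
$$S(x)=\frac{4^{r-1}}{r^2}\prod_{j=1}^{r-1}(x-x_j),\qquad S(\cos^2\vartheta)=\Big(\frac{\sin r\vartheta}{r\sin\vartheta}\Big)^2,\qquad S(1)=1.$$
For $x=\cos^2\vartheta$ with $\vartheta\in[0,\pi/2]$, put $z=r^2(1-x)$. If $z\ge2$, then $S\le1/z\le1/(1+z/2)$. If $z<2$, then $r\vartheta\le\pi/\sqrt2$, and
$$1-S=\frac2{r^2}\sum_{j,l=1}^r\sin^2\big((j-l)\vartheta\big)\gtrsim r^2\vartheta^2\ge z.$$
So for a universal $c_*\in(0,1]$,
$$0\le S(x)\le\big(1+c_*r^2(1-x)\big)^{-1},\qquad 0\le x\le1.$$
For $x\ge1$, Bernoulli's inequality gives $(x-x_j)/(1-x_j)\le x^{1/(1-x_j)}$. Since $\sum_j(1-x_j)^{-1}=(r^2-1)/3$, we obtain $1\le S(x)\le x^{r^2/3}$.

Next let
$$Q(x)=\prod_{j=1}^n\Big(1+\frac{i\,c_*nr^2(x-1)}j\Big).$$
For real $x$, put $\sigma=c_*r^2|x-1|$. Then
$$0\le\log|Q(x)|^2\le n\int_0^1\log(1+\sigma^2/v^2)\,dv\le6n\log(1+\sigma).$$
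The last step holds because the integral vanishes at $\sigma=0$ and has derivative $2\arctan(1/\sigma)\le6/(1+\sigma)$.

Take $P=S^{4n}Q$. On $[0,1]$ we get $|P|\le(1+\sigma)^{-n}$, which gives property 1. For $x\ge1$ we have $1+\sigma\le x^{r^2}$, which gives property 2. Property 3 follows by differentiating
$$\arg P(x)=\sum_{j=1}^n\arctan\big(c_*nr^2(x-1)/j\big).$$
Finally, the absolute values of the coefficients sum to at most $8^r$ for $S$, and to at most $\prod_j(3nr^2/j)\le(3er^2)^n$ for $Q$. ∎

**Parameters.** Fix an integer $k\ge1$, and set
$$T_0=\frac d2+k,\qquad K_0=\sqrt{\frac{k^3}{T_0}},\qquad n=\lceil K_0\rceil,\qquad r=2\lceil k/n\rceil,$$
$$\kappa=\frac{\min(K_0,1)}{20},\qquad W=\frac{nr^2}\kappa,\qquad\lambda=\frac k{2T_0}.$$
Since $n\le k$, we have $2k\le nr\le4k$. Checking the cases $K_0\le1$ and $K_0>1$ separately gives $W\ge40\sqrt{kT_0}$.

Let $P$ be the polynomial of Lemma 9. Its degree is at most $16k$. Thus, for $0\le j\le\deg P$,
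$$0<w_j:=\lambda+j/W\le0.9\sqrt{k/T_0}\le0.9.$$

**One cluster.** Use the radial coordinates $T=|y|^2/2$ and $t=T-T_0$. Then $\varphi(y)=be^{-t}$, where $b=(2\pi)^{-d/2}e^{-T_0}$. Under $\varphi$, the variable $T$ has the Gamma$(d/2,1)$ density, which we call $\gamma$.

The function $\varphi e^{w_jt}$ is a multiple of $\varphi_{1/(1-w_j)}\in\mathcal M_d$. Its mass is
$$\mu_j=e^{-w_jT_0}(1-w_j)^{-d/2}\le e^{Cdw_j^2}\le e^{Ck}.$$
We can therefore choose $\alpha=e^{-C_1k}$, with $C_1$ universal, such that $\alpha\sum_j|P_j|\max(1,\mu_j)\le1$. Define
$$u_0=\alpha\,\varphi\,e^{\lambda t}P(e^{t/W})=\alpha\sum_jP_j\,\varphi e^{w_jt},\qquad m_0=\varphi+\alpha\sum_j|P_j|\,\varphi e^{w_jt}.$$
Then $u_0=\eta_0*\varphi$ and $m_0=\pi_0*\varphi$, where $\eta_0$ is a complex measure, $|\eta_0|\le\pi_0$, and $\pi_0$ has mass in $[1,2]$.

Since $\lambda\le1/2$ and $5\kappa\le1/4$, Lemma 9 gives $|u_0|=\alpha b$ at $t=0$, and
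$$m_0\le2b,\qquad|u_0|\le\alpha b\,e^{-t/4}\qquad(t\ge0),\tag{11}$$
$$|u_0|\ge\alpha b/e,\qquad\partial_t\arg u_0\ge\tfrac12c_*\kappa\log n\qquad(0\le t\le1).\tag{12}$$
For (12) we used $e^{1/W}-1\le2/W\le1/(nr^2)$.

Put $\nu=\alpha^2\gamma(T_0)/\kappa$. We claim that
$$\int\frac{|u_0|^2}{\max(\varphi,b)}\lesssim\nu,\qquad\nu\ge e^{-C_2k},\tag{13}$$
with $C_2$ universal. To see this, let $v=T/T_0$ and
$$\chi(T)=\frac{\gamma(T)e^{2\lambda t}}{\gamma(T_0)}=\frac1v\big(ve^{1-v}\big)^{d/2}\le\frac1v.$$
Stirling's formula gives $\int_0^\infty\chi\,dT\lesssim T_0/\sqrt d\lesssim\sqrt{kT_0}$. The integral in (13) equals
$$\alpha^2\gamma(T_0)\int_0^\infty\chi(T)\,|P(e^{t/W})|^2e^{-\max(t,0)}\,dT.$$
Let $t_*=\sqrt{kT_0}/2$, which is at most $\min(T_0/2,W)$. We split the last integral into three parts.

- For $t\ge0$, the integrand is at most $e^{-t/2}$. This part is at most $2$.
- For $-t_*\le t\le0$, we have $\chi\le2$ and $|P|\le(1+c_*\kappa|t|/2)^{-1}$. This part is $O(1/\kappa)$.
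- For $t\le-t_*$, we have $|P|^2\le|P|\lesssim1/(\kappa t_*)$. Since $\int\chi\lesssim t_*$, this part is also $O(1/\kappa)$.

This proves the first claim in (13). For the second, note that
$$\gamma(T_0)\int\chi=\int\gamma e^{2\lambda t}\ge e^{-2\lambda T_0}=e^{-k}.$$
Hence $\gamma(T_0)\gtrsim e^{-k}/\sqrt{kT_0}$. As $1/\kappa\ge\sqrt{T_0/k^3}$, we get $\nu\gtrsim\alpha^2e^{-k}/k^2$, as required.

**Scattering the clusters.** Let $M$ be a large integer. Let $\mathcal B$ be a ball of volume $M/b$, and let $\mathcal B'$ be the concentric ball of twice that volume. Draw $x_1,\dots,x_M$ uniformly from $\mathcal B$ and $\zeta_1,\dots,\zeta_M$ uniformly from the complex unit circle, all independently. Put
$$\beta=b\,\mathbf 1_{\mathcal B'}*\varphi,\qquad m=\beta+\sum_im_0(\cdot-x_i),\qquad u=\operatorname{Re}\sum_i\zeta_iu_0(\cdot-x_i).$$
Then $m=\pi*\varphi$ and $u=\eta*\varphi$, with $\eta$ real and $|\eta|\le\pi$. The total mass $Z$ of $\pi$ is deterministic and lies in $[3M,4M]$. Define
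$$N=\frac1Z\int\frac{u^2}m,\qquad D=\frac1Z\int m\,\Big|\nabla\frac um\Big|^2,\qquad g_i=\frac{u_0(\cdot-x_i)}m.$$
Averaging over the $\zeta_i$ removes the cross terms, so
$$\mathbb EN=\frac1{2Z}\sum_i\mathbb E\int m|g_i|^2,\qquad\mathbb ED=\frac1{2Z}\sum_i\mathbb E\int m|\nabla g_i|^2.\tag{14}$$

The difference $\ell_M$ between the radii of the two balls tends to infinity with $M$. For every $x\in\mathcal B$ and every $y$,
$$b\ge\beta(x+y)\ge\beta_M(y):=b\,\mathbb P(|y+\xi|\le\ell_M),$$
and $\beta_M\to b$ uniformly on bounded sets. Therefore
$$\int m|g_i|^2\le\int\frac{|u_0|^2}{m_0+\beta_M}.$$
The integrand on the right is at most $m_0$. By dominated convergence and (13), for all large $M$,
$$\mathbb EN\lesssim\nu.\tag{15}$$

To bound $\mathbb ED$, fix $i$, condition on $x_i$, and use radial coordinates centered at $x_i$. Take $M$ large enough that $\beta_M\ge b/2$ on the shell $0\le t\le12$. At each point of this shell, $m\ge b/2$. By (11), we also have
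$$\mathbb Em\le b+2b+\frac{2(M-1)}{\operatorname{vol}\mathcal B}\le5b.$$
Jensen's inequality gives $\mathbb Em^{-1}\ge(5b)^{-1}$ and $\mathbb Em^{-2}\ge(5b)^{-2}$.

Fix a ray from $x_i$. At $t=0$ we have $\mathbb E|g_i|\ge\alpha/5$. At $t=12$, (11) gives $|g_i|\le2\alpha e^{-3}\le\alpha/10$. By Cauchy–Schwarz,
$$\mathbb E\int_0^{12}|\partial_tg_i|^2\,dt\gtrsim\alpha^2.$$
Moreover, $m$ is real and positive, so $|\partial_tg_i|\ge|g_i|\,|\partial_t\arg u_0|$. By (12),
$$\mathbb E\int_0^1|\partial_tg_i|^2\,dt\gtrsim\alpha^2\kappa^2\log^2n.$$

We now integrate over rays. We have $|\nabla g_i|^2\ge2T|\partial_tg_i|^2$. Also, $b\,dy=e^t\gamma(T)\,dT\,d\Omega$, where $d\Omega$ is the uniform probability measure on directions. The function $Te^t\gamma(T)$ is proportional to $T^{d/2}$, so it is at least $T_0\gamma(T_0)$ on the shell. With $m\ge b/2$ and (14), these facts give
$$\mathbb ED\gtrsim\alpha^2\gamma(T_0)\,T_0\,(1+\kappa^2\log^2n)=\nu\,T_0\,\kappa\,(1+\kappa^2\log^2n)\gtrsim\nu F(d,k).\tag{16}$$
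The last step uses $T_0\asymp d+k$ and the definitions of $\kappa$ and $n$.

By (15) and (16), there is a realization for which
$$D\ge c\,F(d,k)\,(N+\nu).$$

**Conclusion.** Suppose first that $L\ge C_2$, and take $k=\lfloor2L/C_2\rfloor$. Then $\nu\ge\varepsilon^2$ by (13), and $F(d,k)\asymp F(d,L)$. For the realization above, set
$$\bar g=\frac1Z\int u,\qquad a=\frac{\varepsilon}{4\sqrt{N+\nu}}\le\frac14,$$
$$p=\frac{m+a(u-\bar gm)}Z,\qquad q=\frac{m-a(u-\bar gm)}Z.$$
The signed measure $a(\eta-\bar g\pi)$ has total mass zero and is dominated by $\pi/2$. Hence $p,q\in\mathcal M_d$ and $1/3\le p/q\le3$. By (3),
$$H^2(p,q)\le2a^2(N-\bar g^2)\le\varepsilon^2,\qquad J(p,q)\ge2a^2D\gtrsim\varepsilon^2F(d,L).$$

If $1\le L<C_2$, use the pair constructed for accuracy $e^{-C_2}$. In this range, both $\varepsilon$ and $F(d,L)$ change by only universal factors. ∎
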